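# A Bouncing Stochastic Gradient Method for Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize the sum of a smooth convex function, known through stochastic gradients, and a non-smooth convex function $h$ on $\mathbb R^n$. Lin, Chen and Peña showed that $h$ adds only $O(1/N)$ to the $O(1/\sqrt N)$ stochastic rate when Nesterov's smoothing of $h$ can be computed. We remove this structural assumption. Every Lipschitz convex $h$, given only by values and subgradients, adds $O(\log N/N)$, with a constant that grows at most like $\sqrt n$. The stochastic term stays optimal and dimension-free. Accuracy $\epsilon$ therefore takes $\tilde O(1/\epsilon)$ evaluations of $h$ in place of $O(1/\epsilon^2)$, with $O(n)$ memory and $O(n)$ arithmetic per oracle call. The method lets a particle bounce in the epigraph of $h$, and an entropy inequality keeps the errors of the bounces from accumulating.

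## 1 Introduction

Many regularized estimation problems have the form

$$\min_{x\in\mathbb R^n}\ \phi(x)\equiv f(x)+h(x),\tag{1}$$

where $f$ and $h$ are convex, $\nabla f$ is $L$-Lipschitz, and $h$ is non-smooth. When $f$ is an expectation, we observe only a vector $G(x,\xi)$, computed from a fresh sample $\xi$, with

$$\mathbb EG(x,\xi)=\nabla f(x),\qquad \mathbb E\|G(x,\xi)-\nabla f(x)\|^2\le\sigma^2 .$$

We fix a minimizer $x^*$ and write $D=\|x^*\|$.

If the proximal mapping of $h$ is cheap, accelerated stochastic methods converge as if $h$ were absent [17, Theorem 1]. It often is not cheap. For $h(x)=\max_{v\in Q}v^TAx$, Lin, Chen and Peña [17, Theorem 2] used Nesterov's smoothing [22] to obtain the expected error

$$O\left(\frac{D^2+\sigma^2}{\sqrt N}+L\,\frac{D^2+\sigma^2}{N^2}+\|A\|\,\frac{1+D^2+\sigma^2}{N}\right)\tag{2}$$

after $N$ iterations. Non-smoothness thus affects only a lower-order term. Their method needs the maximizer of a strongly concave function over $Q$ at every step. Later smoothing and primal-dual methods [5, 24, 27] also rely on a computable smoothing or dual proximal mapping.

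Suppose now that $h$ is merely $B$-Lipschitz and that we can compute its values and subgradients. To our knowledge, the best rate with linear cost per step is then Lan's $O(LD^2/N^2+(\sigma+B)D/\sqrt N)$ [14], in which $h$ enters the leading term. Gradient sliding [15] and randomized smoothing [6] reduce other costs, but both use order $B^2D^2/\epsilon^2$ subgradients. Cutting-plane methods depend logarithmically on $B$, but they store $n^2$ numbers, and the bound of [18] for noisy gradients is $\tilde O(n\sigma^2D^2/\epsilon^2+n)$. Woodworth and Srebro [29] asked what can be achieved with limited memory. The linear-memory recursive method of [3] improves on subgradient descent when $\epsilon$ is exponentially small in $n$. For the related feasibility problem, gradient descent is Pareto-optimal in queries and memory [2].

In this paper we obtain a rate of the form (2) for every $B$-Lipschitz convex $h$:

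$$O\left(\frac{D^2+\sigma^2}{\sqrt N}+\frac{LD^2}{N^2}+\Lambda\,\frac{1+D^2}{N}\right),\qquad \Lambda=\sqrt n\,B\log N+(nB^2L\log N)^{1/3}.\tag{3}$$

As in [17], the parameters do not depend on $D$ or $\sigma$. The method uses $O(N)$ stochastic gradients and $O(N\log N)$ evaluations of $h$ in expectation. For $h(x)=\max_{v\in Q}v^TAx$, an evaluation is a *linear* maximization over $Q$. For example, the greedy algorithm supplies it when $h$ is the Lovász extension of a submodular function. The price of this generality is the factor $\sqrt n$, whose exponent cannot be lowered (Remark 3). When smoothing is cheap, the constant in (2) can be smaller than ours.

Several ingredients come from earlier work. The bounce rate is that of the bouncy particle sampler [4, 25], and resampling the normal velocity is used in forward event-chain Monte Carlo [19]. Lemma 3 is an integral fluctuation inequality in the style of Jarzynski [11] and Seifert [26]. Frictionless Hamiltonian trajectories have been used for acceleration in [8, 28], and Poisson gradient times in [7]. The anchor gradient and the averaging with the anchor point follow SVRG [12] and Katyusha [1]. Our contribution is to use these tools to bound the accumulated subgradient error of an accelerated method in terms of the dimension instead of the number of steps.

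Section 2 presents the algorithm and its convergence rate. Section 3 simulates the bounces exactly and counts the evaluations of $h$. Section 4 concludes. Throughout, $C$ denotes an absolute constant that may change from line to line, $\tilde O$ hides logarithms, and $a_\pm=\max\{\pm a,0\}$.

## 2 Bouncing Stochastic Gradient Algorithm

Let $L,B>0$, and let $h'(y)$ be a measurable choice of subgradient, so that $\|h'(y)\|\le B$. Put $m=n+1$. For $x\in\mathbb R^n$ and $q=(y,\zeta)\in\mathbb R^n\times\mathbb R$, define

$$\hat x=(x,h(x)/B),\qquad \psi(q)=\tfrac32\,(h(y)-B\zeta)_+ .$$

The convex function $\psi$ penalizes leaving the rescaled epigraph of $h$. It has the subgradient $\psi'(q)=\frac32(h'(y),-B)$ if $h(y)>B\zeta$, and $\psi'(q)=0$ otherwise.

Fix $W,\lambda,\tau>0$ and $P\in\mathbb R^n$ with $\|P\|\le B$. Set

$$\rho_\pm(q,p)=\frac W\tau\langle\psi'(q),p\rangle_\pm .$$

The *particle* is the Markov process $X_t=(q_t,p_t)\in\mathbb R^m\times\mathbb R^m$, with $q_t=(y_t,\zeta_t)$, that moves as follows.

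- **Flight.** Between events, $\dot q=p$ and $\dot p=-W(P,B)$. Thus $q$ follows a parabola.
- **Kick.** At rate $\lambda$, draw a fresh $\xi$ and set $p\leftarrow p-\frac W\lambda(G(y,\xi)-P,\,0)$.
- **Bounce.** At rate $\rho_+(q,p)$, set $p\leftarrow p-(\langle p,\nu\rangle+V)\nu$. Here $\nu=\psi'(q)/\|\psi'(q)\|$, and $V>0$ is drawn afresh from the density $\frac v\tau\exp(-v^2/2\tau)$.

We write $w_t=q_t+(1-t)p_t$ for the point that the particle would reach at time $1$ if its velocity stayed constant.

> **Algorithm 1: Bouncing Stochastic Gradient Algorithm**
>
> **Input:** An integer $N\ge2$, the constants $L$ and $B$, and a step length $0<\eta\le1/L$.
>
> **Initialization:** Set $r=\eta B$, $\tau=N^2r^2$, $\lambda_0=1$, $x_0=0$ and $z_0=\hat x_0$.
>
> **Iterate** for $k=0,1,\dots$ while $\lambda_k<N$:
>
> 1. Set $W_k=\eta\lambda_k^2$, $\ \theta_k=\min\{\frac14,\frac1{56\eta L\lambda_k}\}$, $\ \gamma_k=\eta\lambda_k\theta_k$, $\ a_k=2+\frac{\theta_k}2-\frac{\theta_k^2}6$ and $\lambda_{k+1}=\lambda_k\sqrt{a_k/2}$.
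> 2. Draw $g=G(x_k,\xi)$. Set $P=g\min\{1,B/\|g\|\}$ and $x^+=x_k-28\gamma_k(g-P)$.
> 3. Draw independent $Z,Z'\sim\mathcal N(0,I_m)$. Set $q_0=\hat x_k+rZ$ and $p_0=z_k+\sqrt\tau Z'-q_0$.
> 4. Draw $T$ uniformly from $[0,\theta_k]$. Run the particle with parameters $(W_k,\lambda_k,\tau,P)$ until time $T$.
> 5. With $\omega=(1-T)(1+3\theta_k-4T)$, set $x_{k+1}=x^++\frac{\omega}{a_k}(y_T-x^+)$ and $z_{k+1}=\frac12(z_k+w_T)$.
>
> **Output:** $x_K$, where $K$ is the first index with $\lambda_K\ge N$.

**Remark 1.** A bounce is a subgradient step of random length, and it may add energy of order $\tau$. Charging this amount to each of about $N$ bounces would give the classical term $BD/\sqrt N$. The bounce rule is chosen so that the net energy added in a whole stage is essentially $O(n\tau\log N)$, however many bounces occur.

**Theorem 1.** *Algorithm 1 has $K\le1+37\log N+504\eta LN$ stages and uses at most $5N+K=O(N)$ stochastic gradients in expectation. Let $\ell=4+\log(3KN)$ and*

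$$\Gamma=5D^2+180\,\eta^2N^3\sigma^2+3Km\ell\tau .$$

*Then*

$$\mathbb E\phi(x_K)-\phi(x^*)\le\frac{\Gamma}{\eta N^2}\le\frac{5D^2}{\eta N^2}+180\,\eta N\sigma^2+C\eta\,nB^2\log N\,(\log N+\eta LN).\tag{4}$$

We prepare the proof with four lemmas. Lemma 1 concerns the step lengths, and Lemma 2 gives basic properties of the particle. Lemma 3 bounds the energy added by bounces. Lemma 4 describes the progress of one stage.

**Lemma 1.** *We have $\sum_{k<K}\theta_k\lambda_k\le10N$ and $K\le1+37\log N+504\eta LN$. For $k<K$, we have $W_kBr\le\tau$, $W_kLr^2\le\tau$ and $L\gamma_k\le1/56$.*

*Proof.* Since $\theta_k\le1/4$, we have $(1+\theta_k/9)^2\le a_k/2\le17/16$. Hence $\theta_k\lambda_k\le9(\lambda_{k+1}-\lambda_k)$ and $\lambda_K\le\sqrt{17/16}\,N$, which gives the first claim. Each stage either multiplies $\lambda_k$ by at least $37/36$ or increases it by at least $1/(504\eta L)$. As $\lambda_{K-1}<N$, the bound on $K$ follows. The remaining claims follow from $W_k\le\eta N^2$, $\eta L\le1$ and the definition of $\theta_k$. ∎

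Define the energy

$$H(q,p)=W\big(\langle(P,B),q\rangle+\psi(q)\big)+\tfrac12\|p\|^2 .$$

Let $J_t$ be the part of $H(X_t)-H(X_0)$ that is not caused by kicks. Flights conserve $H-W\psi$, so

$$J_t=W\big(\psi(q_t)-\psi(q_0)\big)+\sum_{\text{bounces }s\le t}\tfrac12\big(\|p_s\|^2-\|p_{s-}\|^2\big).\tag{5}$$

**Lemma 2.** *(a) Along a flight, $\rho_+$ is nondecreasing and $H(X_t)-H(X_s)=\tau\int_s^t(\rho_+-\rho_-)$.*

*(b) If $\mathbb E\|X_0\|^2<\infty$, then almost surely only finitely many events occur in $[0,1]$. Moreover, $\mathbb E\|X_t\|^2$ and $\mathbb E|J_t|$ are bounded on $[0,1]$.*

*Proof.* (a) Since $\|P\|\le B$, we have $\langle\psi'(q),(P,B)\rangle\le0$ for every $q$. Along a flight,

$$q_s=q_t+(s-t)p_t-\tfrac12(s-t)^2W(P,B).$$

The subgradient inequality therefore gives $\psi(q_s)\ge\psi(q_t)+(s-t)\langle\psi'(q_t),p_t\rangle$. So $t\mapsto\psi(q_t)$ is convex with subgradient $\langle\psi'(q_t),p_t\rangle$, and both claims follow.

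(b) Let $\mathcal V=1+\|q\|^2+\|p\|^2$, and allow constants to depend on the problem and the parameters. Flights change $\mathcal V$ at rate $O(\mathcal V)$. Kicks have constant rate and mean square size $O(\mathcal V)$. Bounces have rate $O(\|p\|)$ and increase $\mathcal V$ by at most $V^2$, whose mean is $2\tau$.

Stop the process when $\mathcal V$ first exceeds $j$. Until then all rates are bounded, and Dynkin's formula with Gronwall's inequality bounds the stopped expectation of $\mathcal V$ uniformly in $j$. Letting $j\to\infty$ proves non-explosion and the moment bound. Finally, $J_t$ equals $H(X_t)-H(X_0)$ minus the changes of $H$ at kicks, and all these terms have bounded first moments. ∎

**Lemma 3.** *Suppose that $X_0$ has a nondegenerate Gaussian density $\mu$, and let $\chi$ be any nondegenerate Gaussian density on $\mathbb R^{2m}$. Then, for $0\le t\le1$,*

$$\mathbb EJ_t\le\tau\,\mathbb E\log\frac{\mu(X_0)}{\chi(X_t)} .$$

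*Proof.* First switch off the kicks and start the process from the $\sigma$-finite measure with density $\pi=\exp(-H/\tau)$. We show that its density at time $t$ is at most $\pi$.

Let $\mathcal B$ denote the action of a bounce on densities. Fix $q$ with $\psi'(q)\ne0$, and write $p=v\nu+p_\perp$ with $p_\perp\perp\nu$. As functions of $v$, the densities $\rho_\pm\pi$ equal $v_\pm\exp(-v^2/2\tau)$ times a common factor. A bounce keeps $q$ and $p_\perp$ and replaces $v$ by $-V$. Thus

$$\mathcal B[\rho_+\pi]=\rho_-\pi .\tag{6}$$

Let $\Phi_s$ be the flight map, which preserves Lebesgue measure. Fix $X$ and set $I_\pm(s)=\int_0^s\rho_\pm(\Phi_{-s'}X)\,ds'$. Lemma 2(a) gives

$$\pi(\Phi_{-s}X)\exp(-I_+(s))=\pi(X)\exp(-I_-(s)).\tag{7}$$

Let $\pi_t^j$ be the density at time $t$ of the paths with fewer than $j$ bounces, so that $\pi^0_t=0$. Decomposing according to the last bounce gives

$$\pi^{j+1}_t(X)=\pi(\Phi_{-t}X)\exp(-I_+(t))+\int_0^t\mathcal B[\rho_+\pi^j_{t-s}](\Phi_{-s}X)\exp(-I_+(s))\,ds .$$

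If $\pi^j_s\le\pi$ for all $s$, then (6) and (7) yield

$$\pi_t^{j+1}(X)\le\pi(X)\Big[\exp(-I_-(t))+\int_0^tI_-'(s)\exp(-I_-(s))\,ds\Big]=\pi(X).$$

Induction and monotone convergence prove the claim.

Without kicks, $J_t=H(X_t)-H(X_0)$. Testing the claim against $\varphi/\pi$ shows that every measurable $\varphi\ge0$ satisfies

$$\int\mathbb E\big[\exp(J_t/\tau)\,\varphi(X_t)\mid X_0=X\big]\,dX\le\int\varphi(X)\,dX .\tag{8}$$

Now restore the kicks. For fixed $q$ and $\xi$, a kick is a translation of $p$, so it preserves Lebesgue measure. It does not change $J$. Condition on the kick times and apply (8) successively on the intervals between them. This shows that (8) also holds with kicks.

Taking $\varphi=\chi$ gives $\mathbb E[\exp(J_t/\tau)\chi(X_t)/\mu(X_0)]\le1$. Jensen's inequality completes the proof. ∎

Write $\bar\phi=\phi-\phi(x^*)$ and $u=(x^*,h(x^*)/B)$, and define

$$\mathcal E_k=W_k\bar\phi(x_k)+\tfrac12\|z_k-u\|^2 ,$$

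where $W_k=\eta\lambda_k^2$ also for $k=K$. When a stage is fixed, we drop the index from $W,\lambda,\theta,\gamma$ and $a$. In the analysis, the particle runs on all of $[0,\theta]$, independently of $T$.

**Lemma 4.** *Condition on everything up to and including step 2 of stage $k$. Let $I=\frac12W\gamma\,\mathbb E\|G(y_T,\xi)-P\|^2$, where $\xi$ is a fresh sample. Then*

$$\mathbb E\Big[\tfrac12\|w_T-u\|^2+W\omega\,\bar\phi(y_T)\Big]\le\Big(1+\frac1K\Big)\big(\mathcal E_k+m\ell\tau+I\big).$$

*Proof.* Let $U(q)=f(y)+B\zeta-\phi(x^*)$. Then $U$ is convex, $U(u)=\psi(u)=0$, and

$$U(q)+\psi(q)\ \ge\ U(q)+\tfrac23\psi(q)\ \ge\ \bar\phi(y)\ \ge\ 0.\tag{9}$$

We follow $\frac12\|w_t-u\|^2$ in time. During a flight, $\dot w_t=-(1-t)W(P,B)$. Adding the compensator of the kicks gives the drift

$$-(1-t)W\langle\nabla U(q_t),w_t-u\rangle+(1-t)^2\frac{W^2}{2\lambda}\mathbb E_\xi\|G(y_t,\xi)-P\|^2 .$$

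Since $W\theta/\lambda=\gamma$, the expected integral of the second term over $[0,\theta]$ is at most $I$. For the first term, convexity gives

$$\langle\nabla U(q_t),w_t-u\rangle\ge U(q_t)+(1-t)\tfrac{d}{dt}U(q_t).$$

At a bounce, $\frac12\|w_t-u\|^2$ changes by

$$(1-t)\langle q_t-u,\,p_t-p_{t-}\rangle+\tfrac12(1-t)^2\big(\|p_t\|^2-\|p_{t-}\|^2\big).$$

The first term is nonpositive, because $p_t-p_{t-}$ is a negative multiple of $\psi'(q_t)$ and $\langle\psi'(q_t),q_t-u\rangle\ge\psi(q_t)\ge0$. By (5), the second terms sum to $\int(1-s)^2\,d(J_s-W\psi(q_s))$.

We add these contributions and integrate by parts, using

$$\int_0^t(1-s)^2\,dY_s=(1-t)^2Y_t-Y_0+2\int_0^t(1-s)Y_s\,ds$$

for $Y_s=(U+\psi)(q_s)$ and for $Y_s=J_s$. This produces the terms $W(1-t)^2(U+\psi)(q_t)$ and $W\int_0^t(1-s)(3U+2\psi)(q_s)\,ds$ on the left, which we bound below by (9). The weights on $J$ sum to one, and $J_0=0$. Consequently,

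$$\begin{aligned}
\Psi(t)&:=\mathbb E\Big[\tfrac12\|w_t-u\|^2+W(1-t)^2\bar\phi(y_t)+3W\!\int_0^t(1-s)\bar\phi(y_s)\,ds\Big]\\
&\le\mathbb E\Big[\tfrac12\|w_0-u\|^2+W(U+\psi)(q_0)\Big]+\sup_{s\le\theta}\mathbb EJ_s+I .
\end{aligned}\tag{10}$$

We first bound the initial term. We have $w_0=z_k+\sqrt\tau Z'$, $U(\hat x_k)=\bar\phi(x_k)$ and $\psi(\hat x_k)=0$. Also, $\psi$ is $3B/\sqrt2$-Lipschitz. By Lemma 1 and $m\ge2$, the initial term is at most

$$\mathcal E_k+\tfrac12m\tau+\tfrac12WLr^2n+\tfrac3{\sqrt2}WBr\sqrt m\le\mathcal E_k+3m\tau .\tag{11}$$

Next we bound $\mathbb EJ_t$. Let $S=\sup_{t\le\theta}\frac12\mathbb E\|w_t-u\|^2$, which is finite by Lemma 2. Put $c_t=u+(1-t)(\hat x_k-u)$. Integrating $\frac d{dt}\frac{q_t-u}{1-t}=\frac{w_t-u}{(1-t)^2}$ gives

$$q_t=c_t+(1-t)rZ+(1-t)\int_0^t\frac{w_s-u}{(1-s)^2}\,ds .\tag{12}$$

The weights in the last term sum to $t\le1/4$, so $\mathbb E\|q_t-c_t\|^2\le2m\tau+S$. Apply Lemma 3 with

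$$\chi(q,p)=\Big(\frac{1-t}{6\pi K\tau}\Big)^m\exp\Big(-\frac{\|q-c_t\|^2+\|q+(1-t)p-u\|^2}{6K\tau}\Big),$$

where $\pi$ now denotes the usual constant. Since $\mathbb E\log\mu(X_0)=-m\log(2\pi r\sqrt\tau)-m$ and $\sqrt\tau=Nr$, we obtain

$$\mathbb EJ_t\le m\tau\log(3KN)+\frac{2m\tau+3S}{6K}.\tag{13}$$

Let $\Omega=\mathcal E_k+m\ell\tau+I$. By (10), (11) and (13), $\sup_t\Psi(t)\le\Omega+S/(2K)$. Since $S\le\sup_t\Psi(t)$, it follows that $\Psi(t)\le(1+1/K)\Omega$ for all $t\le\theta$.

Finally, average this inequality over $t\in[0,\theta]$. By Fubini's theorem, $W\bar\phi(y_t)$ receives the weight $(1-t)^2+3(1-t)(\theta-t)$, which equals $\omega$ at $t=T$. ∎

*Proof of Theorem 1.* Stage $k$ uses one gradient in step 2 and $\theta_k\lambda_k/2$ kicks in expectation. So the counts follow from Lemma 1.

Fix a stage, and set $e=g-P$, $\delta=g-\nabla f(x_k)$ and $\beta=28\gamma\le1/(2L)$. The definition of $P$ gives $\langle g,e\rangle=\|e\|^2+B\|e\|$. Since $f$ is smooth and $h$ is $B$-Lipschitz,

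$$\begin{aligned}
\bar\phi(x^+)&\le\bar\phi(x_k)-\beta\langle g-\delta,e\rangle+\tfrac12L\beta^2\|e\|^2+\beta B\|e\|\\
&\le\bar\phi(x_k)-7\gamma\|e\|^2+14\gamma\|\delta\|^2 .
\end{aligned}\tag{14}$$

Let $\Delta=\nabla f(y_T)-\nabla f(x^+)$. Then

$$\nabla f(y_T)-P=\Delta+\big(\nabla f(x^+)-\nabla f(x_k)\big)+e-\delta$$

has norm at most $\|\Delta\|+\frac32\|e\|+\|\delta\|$. With the conditioning of Lemma 4, this gives

$$2I\le W\gamma\big(\sigma^2+3\,\mathbb E\|\Delta\|^2+7\|e\|^2+3\|\delta\|^2\big).\tag{15}$$

For $\alpha\in[0,1]$, an $L$-smooth convex function satisfies [21, Theorem 2.1.5]

$$f((1-\alpha)x+\alpha y)\le(1-\alpha)f(x)+\alpha f(y)-\frac{\alpha(1-\alpha)}{2L}\|\nabla f(x)-\nabla f(y)\|^2 .$$

Take $\alpha=\omega/a$. Since $9/16\le\omega\le7/4$ and $a\ge2$, we have $\omega(1-\omega/a)\ge7/32>1/5$. Using $2W_{k+1}=aW$ and the convexity of $h$ and $\|\cdot\|^2$, we get

$$2\mathcal E_{k+1}\le W\Big[(a-\omega)\bar\phi(x^+)+\omega\bar\phi(y_T)-\frac{\|\Delta\|^2}{10L}\Big]+\tfrac12\|z_k-u\|^2+\tfrac12\|w_T-u\|^2 .$$

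Direct integration gives $\mathbb E\omega=a-1$, and $T$ is independent of $x^+$. Take expectations and insert Lemma 4, (14) and (15). The terms in $\|e\|^2$ cancel. The terms in $\|\Delta\|^2$ have a nonpositive sum, because $3\gamma\le1/(10L)$. Since $\mathbb E\|\delta\|^2\le\sigma^2$, we are left with

$$\mathbb E\mathcal E_{k+1}\le\Big(1+\frac1{2K}\Big)\mathbb E\mathcal E_k+m\ell\tau+9W_k\gamma_k\sigma^2 .$$

Lemma 1 gives $\sum_kW_k\gamma_k\le10\eta^2N^3$. By optimality, $\|\nabla f(x^*)\|\le B$, so $\bar\phi(0)\le LD^2/2+2BD$. Together with $\|z_0-u\|^2\le2D^2$, this gives $\mathcal E_0\le\frac52D^2+\tau$. As $(1+\frac1{2K})^K\le2$, the recursion yields

$$\mathbb E\mathcal E_k\le\Gamma\qquad(0\le k\le K).\tag{16}$$

Since $W_K\ge\eta N^2$, this proves the first inequality in (4). The second follows from the bound on $K$ and from $\ell\le C\log N$. ∎

**Remark 2.** Choose $\eta=\min\{1/L,\ N^{-3/2},\ 1/(N\Lambda)\}$, with $\Lambda$ as in (3). The first term of (4) is then at most $5D^2(L/N^2+1/\sqrt N+\Lambda/N)$. The second is at most $180\sigma^2/\sqrt N$, and the third is at most $C\Lambda/N$. This proves (3).

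## 3 Exact Simulation of the Bounces

Kick times can be drawn directly, but bounce times depend on $h$. Suppose that a flight starts at time $t_0$, and let $t_1$ be the earlier of $T$ and the next kick time. Let $\rho(t)$ be the value of $\rho_+$ along the flight's parabola on $[t_0,t_1]$. Computing $\rho(t)$ takes one *evaluation of $h$*, meaning one value and one subgradient.

By Lemma 2(a), $\rho$ is nondecreasing. Its value at the right end of an interval therefore bounds it on that interval, and we can use Poisson thinning [16].

> **Algorithm 2: Next Bounce Time**
>
> **Input:** The interval $[t_0,t_1]$ and the function $\rho$.
>
> **Initialization:** Set $t=t_0$ and $b=1$.
>
> **Iterate** while $t<t_1$:
>
> 1. Halve $b$ until $b\,\rho(t')\le1$, where $t'=\min\{t+b,t_1\}$.
> 2. Generate, in order, the points $s$ of a Poisson process of rate $\rho(t')$ on $[t,t']$. Accept each with probability $\rho(s)/\rho(t')$, and stop at the first acceptance.
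> 3. Set $t=t'$.
>
> **Output:** The accepted time, or "no bounce".

The output has exactly the required law, so Theorem 1 applies without discretization error.

**Theorem 2.** *Let $\bar N=N+\sqrt{\Gamma/\tau}$. In expectation, Algorithm 1 makes at most $12\bar N$ bounces. When implemented with Algorithm 2, it makes at most $C\bar N\log\bar N$ evaluations of $h$ in expectation. It stores $O(n)$ real numbers and uses $O(n)$ arithmetic operations per oracle call.*

*Proof.* We first count bounces by following the last coordinate of $w_t$. Kicks do not change this coordinate, and flights lower it at rate at most $WB$. The last coordinate of $\nu$ is at most $-1/\sqrt2$, so a bounce raises it by at least $3V/(4\sqrt2)$. Since $\mathbb EV=\sqrt{\pi\tau/2}$, this amount has conditional mean at least $\sqrt\tau/2$.

Let $M_k$ be the number of bounces in stage $k$ up to time $T$. As $w_T-z_k=2(z_{k+1}-z_k)$, we obtain

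$$\sqrt\tau\,\mathbb EM_k\le4\,\mathbb E(z_{k+1}-z_k)_m+W_kB\theta_k .$$

Lemma 1 gives $\sum_kW_kB\theta_k\le10N\sqrt\tau$, and (16) gives $\mathbb E\|z_K-z_0\|\le2\sqrt{2\Gamma}$. Summing over $k$ yields $\sum_k\mathbb EM_k\le12\bar N$. In particular, the expected number of flights is at most $C\bar N$.

Next consider one call of Algorithm 2. It halves $b$ at most $1+\log_2(2+\rho(t_1))$ times, and each interval contains at most one proposed point in expectation. The value $b=1$ is used for at most one interval. If a value $b<1$ is adopted at time $t$, then

$$\rho(\min\{t+2b,t_1\})>\frac1{2b}.$$

From the third interval with this $b$ onward, each interval therefore either reaches $t_1$ or produces a bounce with probability at least $1-\exp(-1/2)$. Thus each value of $b$ costs at most $C$ evaluations in expectation. The whole call has conditional expected cost at most $C\log(2+\rho(t_1))$.

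It remains to bound the rates polynomially. Since $w_T=2z_{k+1}-z_k$, (16) gives

$$\frac1\theta\int_0^\theta\mathbb E\|w_t-u\|^2dt=\mathbb E\|w_T-u\|^2\le C\Gamma .$$

From (14) and $\bar\phi(x^+)\ge0$ we get $\|x^+-x_k\|^2\le4\beta\bar\phi(x_k)+2\beta^2\|\delta\|^2$. Since $\beta\le7\eta\lambda_k\le7W_k$, the expectation of this quantity is at most $C\Gamma$. By (12) and step 5,

$$\|x_{k+1}-x^*\|\le\|x_k-x^*\|+\|x^+-x_k\|+r\|Z\|+2\int_0^\theta\|w_s-u\|\,ds .$$

Each of the last three terms has mean square at most $C\Gamma$. As $K\le CN$, it follows that $\mathbb E\|x_k-x^*\|^2\le CN^2\Gamma$ for all $k$. Now use $\|\hat x_k-u\|\le\sqrt2\|x_k-x^*\|$, (12) and $p_T=(w_T-q_T)/(1-T)$. In every stage,

$$\mathbb E\|p_T\|^2\le CN^2\Gamma\le C\bar N^6r^2 .$$

We always have $\rho_+\le3\|p\|/r$. Along a parabola of duration at most $1/4$, the velocity changes by at most $N^2r$. Hence $\rho(t_1)\le3\|p_{\rm end}\|/r+3N^2$, where $p_{\rm end}$ is the velocity just before the flight actually ends. Flights end at kicks, at bounces or at $T$. So, in one stage,

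$$\mathbb E\sum_{\rm flights}\|p_{\rm end}\|\le\mathbb E\|p_T\|+\int_0^\theta\mathbb E\Big[\Big(\lambda+\frac{3\|p_t\|}r\Big)\|p_t\|\Big]dt\le C\bar N^6r .$$

Over all stages, we therefore have $\mathbb E\sum_{\rm flights}(2+\rho(t_1))\le C\bar N^7$. The inequality $\log v\le7\log\bar N+v/\bar N^7$ now gives

$$\mathbb E\sum_{\rm flights}\log(2+\rho(t_1))\le C\bar N\log\bar N .$$

Step 3 of Algorithm 1 adds $K$ evaluations. Finally, both algorithms keep a fixed number of vectors and update them by explicit vector operations. ∎

For a fixed problem and the step length of Remark 2, $\sqrt{\Gamma/\tau}=O(\sqrt N)$, so $\bar N=N+O(\sqrt N)$. When bounds on $D$ and $\sigma$ are known, mini-batches make the number of evaluations of $h$ independent of the noise.

**Corollary 1.** *Suppose that $\sigma$ and a bound $R\ge D$ are known, and let $0<\epsilon\le BR$. Set*

$$\kappa=\frac{\sqrt n\,BR+(nB^2LR^4)^{1/3}}{\epsilon},\qquad N=\Big\lceil C_0\Big(R\sqrt{L/\epsilon}+\kappa\log(2+\kappa)\Big)\Big\rceil ,$$

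*where $C_0$ is a sufficiently large absolute constant. Then expected error at most $\epsilon$ is attained with $O(\sigma^2R^2/\epsilon^2+N)$ stochastic gradients and $O(N\log N)$ evaluations of $h$, both in expectation. The memory and the work per oracle call are $O(n)$.*

*Proof.* Take $\eta=10R^2/(\epsilon N^2)$, which is at most $1/L$. Replace $G$ by the average of $1+\lfloor C_0\sigma^2R^2/(\epsilon^2N)\rfloor$ independent samples. The first term of (4) is at most $\epsilon/2$, and the second is at most $1800\epsilon/C_0$. The third is at most

$$C\epsilon\Big(\frac{\kappa^2\log^2N}{N^2}+\frac{\kappa^3\log N}{N^3}\Big).$$

For large $C_0$, the sum is at most $\epsilon$, so $\Gamma\le10R^2$. Then $\sqrt{\Gamma/\tau}\le N\epsilon/(BR)\le N$, and Theorems 1 and 2 give the counts. ∎

**Remark 3.** For $f=0$, we may take $L=\epsilon/R^2$. Corollary 1 then minimizes any $B$-Lipschitz convex function with $\tilde O(\sqrt n\,BR/\epsilon)$ evaluations and $O(n)$ stored numbers. Up to logarithms, this improves on subgradient descent whenever $\epsilon<BR/\sqrt n$.

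The factor $\sqrt n$ in this bound cannot be replaced by a smaller power of $n$. Even randomized methods need $\Omega(B^2R^2/\epsilon^2)$ evaluations on a ball of radius $R$ in dimension $n=O(B^2R^2/\epsilon^2)$ [9, 20]. Adding the exact penalty $2B(\|x\|-R)_+$ transfers that lower bound to the unconstrained problem.

## 4 Conclusion

Lin, Chen and Peña showed that a smoothable non-smooth term does not affect the leading term of the stochastic rate. We have shown that the same holds for every Lipschitz convex term, with the same order $1/N$ up to logarithms and with linear work per oracle call.

The analysis assumes exact real arithmetic and exact values of $h$, and we report no numerical experiments. We do not know whether the mixed term $(nB^2LR^4)^{1/3}/\epsilon$ in Corollary 1 can be removed. It is dominated by $\sqrt n\,BR/\epsilon$ when $LR\le\sqrt n\,B$. Other open directions are to adapt to unknown constants, as in [10, 13], and to treat Hölder-continuous gradients, as in [23].
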